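\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\title{Exact Simulation of Edge Interventions in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
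In this paper, we ask when $n$ observations from a Gaussian linear structural equation model with unknown parameters can be turned into $m$ exact, independent draws from the model with some edges removed. For any acyclic directed mixed graph, any set of directed or bidirected edges and any set of outcomes, the answer is governed by a directed graph built from half-treks. If this graph is acyclic, only a bounded number of observations is lost. If it has a cycle but no loop, a positive fraction can be kept and a positive fraction must be lost. If it has a loop, no data set of fixed size yields even one draw. We also give a necessary and sufficient condition for simulating the joint distribution after removing directed edges when the sample size may depend on the data: no district is recanting. In particular, some interventions are identified by a single regression and yet cannot be simulated by any procedure that terminates. Finally, we obtain a sequential test of the Verma constraint with exact level.
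\end{abstract}

\section{Introduction}
An identification result says that the outcome of an experiment is determined by the distribution of observational data. One may hope for more, namely to convert an observational data set into one that has exactly the distribution the experiment would have produced. Every test, confidence interval and prediction interval designed for the experiment would then keep its finite-sample guarantee.

Our starting point is the work of \citet{yao} on edge interventions. They show that removing an edge $a\to b$ from a linear structural equation model (SEM) changes each data point by a linear map, whose coefficients are $\lambda_{ab}$ and the total effects of $b$. They call the new covariance matrix \emph{simply identifiable} if these are regression coefficients, characterise this property graphically, and propose simulating interventional data from observational data as an application. In practice the coefficients must be estimated, and the transformed data then do not have the required distribution. For instance, removing the only edge of $1\to2$ by least squares gives two columns that are exactly orthogonal. We shall determine when some other transformation succeeds, and how much data it costs.

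\subsection{Linear Structural Equation Models}
Let $G=(V,\D,\B)$ be an acyclic directed mixed graph (ADMG) with $d$ vertices, directed edges $\D$ and bidirected edges $\B$. The associated linear SEM is
$$X=\Lambda^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),$$
where $\lambda_{uv}=0$ unless $u\to v\in\D$, and $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v\in\B$. Writing $\Gamma=I-\Lambda$ and $T=\Gamma^{-1}$, the covariance matrix of $X$ satisfies
$$\Sigma=T^T\Omega T,\qquad \Sigma^{-1}=\Gamma\Omega^{-1}\Gamma^T.$$

Fix a set $F\subseteq\D\cup\B$ of \emph{removed} edges. The other edges are \emph{retained}, and form the graph $G^*$. Setting the parameters of the removed edges to zero gives $\Lambda^*$ and $\Omega^*$, and hence $\Gamma^*$, $T^*$ and a random vector $X^*\sim N(0,\Sigma^*)$. The parameter space $\Theta$ is the set of all $\theta=(\Lambda,\Omega)$ such that $\Omega$ and $\Omega^*$ are positive definite. It is open and convex, and if $F\subseteq\D$ it is the usual parameter space.

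We also fix a non-empty set $W\subseteq V$ of \emph{outcomes}. Our target is the distribution of $X_W^*$. This includes the vertex intervention that sets $X_S$ to zero, for which we remove the directed edges out of $S$ and take $W$ disjoint from $S$.

\subsection{Exact Simulation}
\begin{dfn}
An \emph{$(n,m)$-simulator} is a measurable map, possibly randomised and not depending on $\theta$, from matrices $\bX\in\R^{n\times V}$ to matrices $\bY\in\R^{m\times W}$ with the following property. For every $\theta\in\Theta$, if the rows of $\bX$ are i.i.d.\ $N(0,\Sigma)$, then the rows of $\bY$ are i.i.d.\ $N(0,\Sigma^*_{WW})$. A \emph{sequential simulator} is defined in the same way, except that it reads rows until a stopping time $N$ which is almost surely finite for every $\theta$. We always assume $m\geq1$.
\end{dfn}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=6mm,inner sep=0.5mm},
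de/.style={->,very thick,blue},be/.style={<->,very thick,red},>=stealth]
\begin{scope}
\node[rv](1) at (0,0){1};\node[rv](2) at (0.9,1.3){2};\node[rv](3) at (1.8,0){3};
\draw[de,dashed](1)--(2);\draw[de](2)--(3);\node at (0.9,-0.7){(a)};
\end{scope}
\begin{scope}[xshift=3.3cm]
\node[rv](1) at (0,1.3){1};\node[rv](2) at (1.8,1.3){2};\node[rv](3) at (0,0){3};\node[rv](4) at (1.8,0){4};
\draw[de](1)--(3);\draw[de](2)--(4);\draw[de,dashed](1)--(4);\draw[de,dashed](2)--(3);\node at (0.9,-0.7){(b)};
\end{scope}
\begin{scope}[xshift=6.6cm]
\node[rv](1) at (0,0){1};\node[rv](2) at (0.9,1.3){2};\node[rv](3) at (1.8,0){3};
\draw[de,dashed](1)--(2);\draw[de](2)--(3);\draw[de](1)--(3);\node at (0.9,-0.7){(c)};
\end{scope}
\begin{scope}[xshift=9.9cm]
\node[rv](1) at (0,0){1};\node[rv](2) at (0.9,1.3){2};\node[rv](3) at (1.8,0){3};
\draw[be](1)--(2);\draw[be](2)--(3);\draw[de,dashed](1)--(3);\node at (0.9,-0.7){(d)};
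\end{scope}
\end{tikzpicture}
\caption{Four edge interventions. The dashed edges are removed.}
\label{fig: four}
\end{figure}

\begin{ex}
Take $W=V$ in Figure \ref{fig: four}. In all four cases $\Sigma^*$ is identified by ordinary regressions, but we shall see that they behave very differently.
\begin{itemize}
\item In (a), $n$ observations give $n-1$ draws, and no more.
\item In (b), the largest possible number of draws is $n/2-O(1)$.
\item In (c), no fixed $n$ gives a single draw, but a sequential simulator exists.
\item In (d), there is not even a sequential simulator, although $\lambda_{13}=\sigma_{13}/\sigma_{11}$.
\end{itemize}
\end{ex}

The existence of a simulator is a comparison of experiments in the sense of \citet{blackwell}. For linear regressions with known design matrices, this comparison was settled by \citet{hansen}, and the construction of independent regression residuals goes back to \citet{theil}. We use both ideas in our positive results. The additional difficulty in an SEM is that the simulated response of one equation is the design of the next.

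For coins, exact sequential simulation is the Bernoulli factory problem, solved by \citet{keane} and extended to several coins by \citet{paesleme}. Recently, \citet{li} studied the expected cost of reproducing one experiment from another sequentially. In causal inference, \citet{bhatt} construct approximate samplers for interventions in discrete models. The closest work in purpose is that of \citet{thams}, who test hypotheses about an interventional distribution by resampling observational data. Their resampling scheme is asymptotically valid for $o(\sqrt n)$ draws, and their exact rejection sampler needs a known, bounded density ratio. In our setting this ratio depends on the unknown parameters. We are not aware of any earlier graphical criterion for exact simulation in linear SEMs.

\subsection{Outline of the paper}
In Section \ref{sec: prelim}, we define the \emph{block graph} of an intervention. In Section \ref{sec: fixed}, we prove that its loops decide whether an $(n,m)$-simulator exists (Theorem \ref{thm: exist}), and that its cycles decide whether $m/n$ can tend to one (Theorem \ref{thm: rate}). In Section \ref{sec: seq}, we characterise sequential simulation (Theorems \ref{thm: seq} and \ref{thm: margin}). We discuss what remains open in Section \ref{sec: limit}, and give applications in Section \ref{sec: usage}.

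\section{Preliminaries}
\label{sec: prelim}
\subsection{Graphical Models}
We write $\pa(S)$ for the set of parents of $S$ in $G$, and $G_S$ for the subgraph induced by $S$. A \emph{district} is a connected component of the bidirected part of a graph. Let $A$ be the set of ancestors of $W$ in $G^*$, including $W$ itself.

A \emph{block} is a connected component of $G^*_A$, where edges of both types count and directions are ignored. A block $C$ contains all the parents in $G^*$ of its vertices, and each of its vertices has a retained directed path inside $C$ to an outcome. The vectors $X^*_C$ for different blocks are independent.

For a matrix such as $\bX$, we write $\bX_v$ for its column $v$. The Euclidean or Frobenius norm is $|\cdot|$, and $\one_S$ is the indicator vector of $S$. Vectors indexed by a subset of $V$ are extended by zeros when necessary.

\subsection{Treks}
A \emph{trek} is a walk without colliders. Every trek between distinct vertices contains a trek between them that is a path. Following \citet{foygel}, a \emph{half-trek} from $u$ to $v$ is a trek of the form
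$$u\to\dots\to v\qquad\text{or}\qquad u\leftrightarrow z\to\dots\to v,$$
where the directed part may have length zero. The covariance $\Cov(\epsilon_u,X_v)=(\Omega T)_{uv}$ is a sum of one monomial for each half-trek from $u$ to $v$. We call a half-trek of $G$ \emph{broken} if it contains a removed edge.

\begin{dfn}
The \emph{block graph} $Q$ has the blocks as its vertices. It has an arc $C\to C'$ if there is a broken half-trek in $G$ from a vertex of $C$ to a vertex of $C'$. An arc $C\to C$ is a \emph{loop}, and counts as a directed cycle.
\end{dfn}

These half-treks may pass through vertices outside $A$. An unbroken half-trek between vertices of $A$ lies in $G^*_A$, so every half-trek between different blocks is broken. The graph $Q$ can be computed in polynomial time by reachability.

\section{Simulating from a Fixed Data Set}
\label{sec: fixed}
Given an $(n,m)$-simulator, let $P_\theta$ be the joint distribution of $(\bX,\bY)$. Since the simulator does not depend on $\theta$, the ratio $dP_{\theta'}/dP_\theta$ is the likelihood ratio of $\bX$ alone. In particular, all the $P_\theta$ have the same null sets.

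\subsection{Effect on Data}
We first show that exactness in distribution forces inequalities between the realised input and output. For non-zero $h\in\R^W$ and $x\in\R^{n\times V}$, let
$$s_h(\theta)=\Var(h^TX^*_W),\qquad q(\theta,x)=\tr(x\Sigma^{-1}x^T).$$
Under $P_\theta$, we have $|\bY h|^2/s_h(\theta)\sim\chi^2_m$ and $q(\theta,\bX)\sim\chi^2_{nd}$. Recall that $P(\chi^2_k\geq t)=e^{-t/2+o(t)}$ as $t\to\infty$, for every $k\geq1$.

\begin{lem}
\label{lem: dom}
For any $(n,m)$-simulator and any $h\neq0$, almost surely
\begin{align}
\label{eqn: dom}
|\bY h|^2\leq s_h(\theta)\,q(\theta,\bX)\quad\text{for all }\theta\in\Theta.
\end{align}
\end{lem}
\begin{proof}
Fix $\theta=(\Lambda,\Omega)$ and rationals $0<r<r'$. Let $E$ be the event that $q(\theta,\bX)\leq r$ and $|\bY h|^2\geq r's_h(\theta)$. For $t\geq1$, put $\theta_t=(\Lambda,\Omega/t)$. On $E$,
$$\frac{dP_{\theta_t}}{dP_\theta}=t^{nd/2}e^{-(t-1)q(\theta,\bX)/2}\geq e^{-tr/2}.$$
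Hence $P_\theta(E)\leq e^{tr/2}P_{\theta_t}(E)\leq e^{tr/2}P(\chi^2_m\geq tr')$, which tends to zero. This proves the inequality almost surely for each $\theta$. It therefore holds simultaneously on a countable dense subset of $\Theta$, and on all of $\Theta$ by continuity.
\end{proof}

For a path $\pi$ with $k$ edges, write $J(\pi)=k\sum|\bX_u-\bX_v|^2$, where the sum is over the edges $uv$ of $\pi$.

\begin{cor}
\label{cor: paths}
Let $w,w'\in W$ be distinct. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $\pi$ is a directed path to $w$ whose first edge is removed and whose other edges are retained, then $|\bY_w|^2\leq J(\pi)$.
\item[(ii)] If the path $\pi$ is a trek in $G^*$ between $w$ and $w'$, then $|\bY_w-\bY_{w'}|^2\leq J(\pi)$.
\item[(iii)] $|\bY_w|\leq|\bX_w|$. Moreover, if $a\to w$ is removed, then $|\bY_w|\leq|\bX_w-\lambda\bX_a|$ for all $\lambda\in\R$.
\end{enumerate}
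\end{cor}
\begin{proof}
For (i) and (ii), give each directed edge of $\pi$ the coefficient one, and give its head an error of variance one. If $\pi$ contains $u\leftrightarrow v$, let $\epsilon_v$ be $\epsilon_u$ plus an independent standard normal variable. Set all other edge parameters to zero and all other error variances to $\tau$. Then $X^*_w$ in (i), and $X_w^*-X_{w'}^*$ in (ii), is a sum of $k$ independent standard normal variables. Also $q(\theta,\bX)\to J(\pi)/k$ as $\tau\to\infty$, so both claims follow from (\ref{eqn: dom}). For (iii), argue in the same way with $\omega_{ww}=1$, all other variances $\tau$, and no non-zero edge parameter except possibly $\lambda_{aw}=\lambda$.
\end{proof}

Since the two chi-squared tails have the same exponent, (\ref{eqn: dom}) must be nearly tight for some data. This gives a system of equations.

\begin{lem}
\label{lem: tangent}
Suppose an $(n,m)$-simulator exists. Fix $\theta\in\Theta$ and $h\neq0$, and let $\alpha=T^*h$ and $y=T^{*T}\Omega^*\alpha$. Then there is $g\in\R^{n\times V}$ such that, with $x=g\Omega T$,
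\begin{align}
|g_v|^2&=\alpha_v^2&&\text{for all }v\in V,\label{eqn: t1}\\
\langle g_u,g_v\rangle&=\alpha_u\alpha_v&&\text{if $u\leftrightarrow v$ is retained},\label{eqn: t2}\\
\langle x_u,g_v\rangle&=y_u\alpha_v&&\text{if $u\to v$ is retained}.\label{eqn: t3}
\end{align}
For a removed edge, the corresponding inner product in (\ref{eqn: t2}) or (\ref{eqn: t3}) is zero.
\end{lem}
\begin{proof}
Let $\eta>0$. For large $t$, we have $P(\chi^2_m\geq t)>P(\chi^2_{nd}\geq(1+\eta)t)$. Hence there is a realisation satisfying (\ref{eqn: dom}) with $|\bY h|^2\geq ts_h(\theta)$ and $q(\theta,\bX)<(1+\eta)t$. The matrix $x_\eta=s_h(\theta)\bX/|\bY h|$ then satisfies
$$q(\theta,x_\eta)\leq(1+\eta)s_h(\theta),\qquad s_h(\theta')q(\theta',x_\eta)\geq s_h(\theta)^2\quad\text{for all }\theta'\in\Theta.$$
By the first inequality, $x_\eta$ has a limit point $x$ as $\eta\to0$. We have $q(\theta,x)=s_h(\theta)$, and the function $s_h(\cdot)q(\cdot,x)$ on the open set $\Theta$ is minimised at $\theta$. Therefore $ds_h=-dq$ at $\theta$.

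Put $g=x\Gamma\Omega^{-1}$. Differentiating $s_h=h^TT^{*T}\Omega^*T^*h$ and $q=\tr(x\Gamma\Omega^{-1}\Gamma^Tx^T)$ gives
\begin{align*}
ds_h&=\sum_{u,v}\alpha_u\alpha_v\,d\omega^*_{uv}+2\sum_{u,v}y_u\alpha_v\,d\lambda^*_{uv},\\
-dq&=\sum_{u,v}\langle g_u,g_v\rangle\,d\omega_{uv}+2\sum_{u,v}\langle x_u,g_v\rangle\,d\lambda_{uv}.
\end{align*}
The result follows by comparing coefficients.
\end{proof}

\subsection{Existence of a Simulator}
Let $\Sigma_{CC\cdot Z}=\Sigma_{CC}-\Sigma_{CZ}\Sigma_{ZZ}^{-1}\Sigma_{ZC}$. Our first theorem says that if any method works for a fixed data set, then taking regression residuals works.

\begin{thm}
\label{thm: exist}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is an $(n,m)$-simulator for some $n$ and $m$.
\item[(b)] The block graph $Q$ has no loop.
\item[(c)] For each block $C$, there is $Z(C)\subseteq V\backslash C$ such that $\Sigma^*_{CC}=\Sigma_{CC\cdot Z(C)}$ for all $\theta\in\Theta$.
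\end{enumerate}
In this case, we may take $Z(C)=\pa(C)\backslash C$, and $\sum_C(m+|Z(C)|)$ observations suffice for $m$ draws.
\end{thm}
\begin{proof}
(b)$\Rightarrow$(c). Let $Z=\pa(C)\backslash C$. Every directed edge from $Z$ to $C$ is removed. A half-trek from $C$ to $Z$ would extend by such an edge to give a loop, so $\epsilon_C$ is independent of $X_Z$. A removed edge inside $C$ would also give a loop. Hence
\begin{align}
\label{eqn: block}
X_C=(\Gamma_{CC})^{-T}(\Lambda_{ZC}^TX_Z+\epsilon_C),\qquad \Sigma^*_{CC}=(\Gamma_{CC})^{-T}\Omega_{CC}(\Gamma_{CC})^{-1},
\end{align}
and (c) follows.

(c)$\Rightarrow$(a). Give each block $C$ its own batch of $m+|Z(C)|$ rows. In this batch, let $U_C$ be a measurable function of $\bX_{Z(C)}$ with $m$ orthonormal columns and $U_C^T\bX_{Z(C)}=0$. Given $\bX_{Z(C)}$, the rows of $U_C^T\bX_C$ are i.i.d.\ $N(0,\Sigma_{CC\cdot Z(C)})$. Placing these independent matrices side by side gives $m$ draws of $X_A^*$, and hence of $X_W^*$.

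(a)$\Rightarrow$(b). Suppose there is a broken half-trek from a block $C$ to itself. After its last removed edge, it follows a retained directed path, which must lie in $C$. We may therefore assume that it ends with a removed edge, at some $b\in C$. There are two possibilities.
\begin{itemize}
\item The half-trek is a single removed edge $a\leftrightarrow b$, with $a\in C$.
\item It ends with a removed edge $a\to b$. Delete this edge, and let $\pi$ be the part of the remaining half-trek from its last vertex in $C$ to $a$. Only the first vertex of $\pi$ lies in $C$, and $\pi$ may have length zero.
\end{itemize}
We now choose $\theta$. For each $u\in C\backslash W$, pick one retained directed edge from $u$ into $C$ and give it the coefficient one. In the second case, also give the directed edges of $\pi$ the coefficient one, and give its bidirected edge, if any, the covariance $1/2$. All other edge parameters are zero, and all error variances are one. Take $h=\one_{W\cap C}$.

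No directed edge entering $C$ from outside has a non-zero coefficient. Solving $\alpha=h+\Lambda^*\alpha$ thus gives $\alpha=\one_C$. By (\ref{eqn: t1}), $g_v$ is a unit vector for $v\in C$, and is zero otherwise. For $u\in C$, it follows that
$$x_u=\sum_{t\in C}T_{tu}g_t,\qquad y_u=\sum_{t\in C}T_{tu}.$$
If $u\to v$ is a retained edge in $C$, then (\ref{eqn: t3}) becomes
$$\sum_{t\in C}T_{tu}\big(1-\langle g_t,g_v\rangle\big)=0.$$
Every term is non-negative and $T_{uu}=1$, so $g_u=g_v$. For a retained edge $u\leftrightarrow v$ in $C$, the same conclusion follows from (\ref{eqn: t2}). As $C$ is connected, all $g_v$ with $v\in C$ equal one unit vector.

In the first case, this gives $\langle g_a,g_b\rangle=1$. In the second, it gives $\langle x_a,g_b\rangle=\sum_{t\in C}(\Omega T)_{ta}$, which is positive because all parameters are non-negative and $\pi$ contributes a positive monomial. Both contradict Lemma \ref{lem: tangent}.
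\end{proof}

Approximate knowledge of the parameters does not help. For any randomised map from $n$ rows and any Borel set $E$, the probability $P_\theta(\bY\in E)$ is a real analytic function of $\theta$, since the Gaussian family is an exponential family. So is the probability of $E$ under the target. As $\Theta$ is connected, a map that is exact on a non-empty open subset of $\Theta$ is already an $(n,m)$-simulator.

\subsection{The Number of Draws}
We next decide when the blocks can share all of the data.

\begin{thm}
\label{thm: rate}
Let $z=\max_C|\pa(C)\backslash C|$, where the maximum is over all blocks.
\begin{enumerate}
\item[(a)] If $Q$ is acyclic, there is an $(n,n-z)$-simulator for every $n>z$.
\item[(b)] If $Q$ has a directed cycle, every $(n,m)$-simulator satisfies $m\leq(1-1/|W|)\,n$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Order the blocks $C_1,\dots,C_k$ so that all arcs point forwards, and let $Z_j=\pa(C_j)\backslash C_j$. Form the matrices $U_{C_j}^T\bX_{C_j}$ as in Theorem \ref{thm: exist}, with $m=n-z$, but now use all $n$ rows for every block. There is no half-trek from $C_j$ to
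$$S_j=Z_j\cup\bigcup_{i<j}(C_i\cup Z_i),$$
since it would give a loop or a backward arc. Thus $\epsilon_{C_j}$ is independent of $X_{S_j}$. The earlier outputs and $U_{C_j}$ are functions of $\bX_{S_j}$. By (\ref{eqn: block}), the rows of $U_{C_j}^T\bX_{C_j}$ are i.i.d.\ $N(0,\Sigma^*_{C_jC_j})$ given $\bX_{S_j}$, as required.

(b) By Theorem \ref{thm: exist}, we may assume that $Q$ has no loop. The idea is to find an event which is not too unlikely, and on which Corollary \ref{cor: paths} forces several independent outputs to be small.

Let $0<\delta\leq1$. All constants below are independent of $\delta$. We say that $v$ \emph{copies} $u$ if the parameters are chosen so that $X_v=X_u+\delta\eta_v$, with $\eta_v$ a new standard normal variable. Along an edge $u\to v$, this is done by taking $\lambda_{uv}=1$ and $\epsilon_v=\delta\eta_v$. Along an edge $u\leftrightarrow v$ with $X_u=\epsilon_u$, we take $\epsilon_v=\epsilon_u+\delta\eta_v$. Unspecified edge parameters are zero, and unspecified error variances are one.

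\emph{Case 1: some removed edge $t\leftrightarrow t'$ has both ends in $A$.} Its ends lie in different blocks, so they have disjoint retained directed paths to outcomes $w$ and $w'$. Let $t'$ copy $t$, and let the later vertices of both paths copy their predecessors. With probability at least $c\delta^n$, we have $|\bX_t|\leq\delta$ and the column of each $\eta_v$ has norm at most one. On this event, $|\bY_w|$ and $|\bY_{w'}|$ are $O(\delta)$ by Corollary \ref{cor: paths}(iii). But the $2m$ entries of these columns are independent normal variables with variance at least one, so this has probability $O(\delta^{2m})$. Letting $\delta\to0$ gives $m\leq n/2$, which suffices as $|W|\geq2$.

\emph{Case 2: there is no such edge.} Define a \emph{link} from an outcome $w$ to an outcome $w'$ to be a vertex $t$, together with a retained directed path from $t$ to $w$ and a half-trek in $G$ from $t$ to $w'$. The link is broken if its half-trek is broken.

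For each $u\in A$, fix a retained directed path from $u$ to an outcome $o(u)$, with $o(u)=u$ for $u\in W$. A retained edge between $u,v\in A$ gives links in both directions between $o(u)$ and $o(v)$. Hence any two outcomes in a block are joined by a sequence of links. Each arc of $Q$ gives a broken link between outcomes of its two blocks. A cycle of $Q$ therefore gives a closed sequence of links, at least one of them broken. Take a shortest such sequence, of length $L$. Its $i$th link consists of a vertex $t_i$, a path $\rho_i$ to $w_i$ and a half-trek $\pi_i$ to $w_{i+1}$, with indices modulo $L$.

The paths $\rho_i$ are pairwise disjoint. Indeed, if $\rho_i$ and $\rho_j$ meet, exchanging their final segments gives a link from $w_j$ to $w_{i+1}$ using $\pi_i$, and a link from $w_i$ to $w_{j+1}$ using $\pi_j$. This splits the sequence into two shorter closed sequences, one of which contains a broken link. In particular, $L\leq|W|$ and the $t_i$ are distinct.

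Let $S$ be the set of vertices on the $\rho_i$ and $\pi_i$. Make the $X_{t_i}$ independent standard normal variables, and let each later vertex of $\rho_i$ copy its predecessor on $\rho_i$. Every other vertex of $S$ copies its predecessor on one of the $\pi_i$ containing it. At most one vertex copies each $t_i$ along a bidirected edge. So $\Omega$ is block diagonal with blocks of size at most two, and these parameters lie in $\Theta$. By acyclicity, every chain of copies leads back to some $t_i$.

With probability at least $c\delta^{n(L-1)}$, we have $|\bX_{t_i}-\bX_{t_1}|\leq\delta$ for all $i$, and the column of each $\eta_v$ has norm at most one. On this event, $|\bX_u-\bX_v|=O(\delta)$ for all $u,v\in S$. If $\pi_i$ is broken, its last removed edge is directed, as otherwise we would be in Case 1. Corollary \ref{cor: paths}(i) then gives $|\bY_{w_{i+1}}|=O(\delta)$. If $\pi_i$ is not broken, then $\rho_i$ and $\pi_i$ form a trek in $G^*$, and Corollary \ref{cor: paths}(ii) gives $|\bY_{w_i}-\bY_{w_{i+1}}|=O(\delta)$. Going once around the sequence from a broken link, we find that $|\bY_{w_i}|=O(\delta)$ for every $i$.

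On the other hand, $X^*_{w_i}$ is the sum of the errors along $\rho_i$. These sums are independent, with variance at least one. Hence $c\delta^{n(L-1)}=O(\delta^{mL})$, and so $m\leq(1-1/L)n$.
\end{proof}

\begin{ex}
The constant in (b) cannot be improved. For $L\geq2$, take retained edges $a_i\to b_i$ and removed edges $a_i\to b_{i+1}$, with indices modulo $L$, and let $W=\{b_1,\dots,b_L\}$. Then $Q$ is a directed cycle of length $L$. Split the data into $L$ equal batches, and use the $i$th batch for all blocks except the $i$th, as in (a). This gives $(L-1)(\lfloor n/L\rfloor-1)$ draws, even of the whole vector $X^*$. Figure \ref{fig: four}(b) is the case $L=2$.
\end{ex}

\section{Simulating Sequentially}
\label{sec: seq}
Throughout this section, we assume that $F\subseteq\D$. The relevant obstruction is a version of the recanting witness of \citet{avin} and the recanting district of \citet{shpitser}, which arise in the non-parametric identification of path-specific effects.

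\begin{dfn}
A vertex $a$ is \emph{recanting} if, for some district $D$ of $G_A$, there is a removed edge from $a$ into $D$, and either $a\in D$ or there is a retained directed edge from $a$ into $D$. We then also call $D$ recanting.
\end{dfn}

If $a$ is not recanting and the vector $\alpha$ is supported on a district $D$ of $G_A$, then
\begin{align}
\label{eqn: mask}
(\Gamma^*\alpha)_a=\begin{cases}0&\text{if there is a removed edge from $a$ into $D$},\\ (\Gamma\alpha)_a&\text{otherwise.}\end{cases}
\end{align}

\subsection{Recanting Outcomes}
Figure \ref{fig: four}(d) shows that in a linear SEM, a recanting vertex need not prevent identification. If it is an outcome, however, it always prevents simulation.

\begin{prop}
\label{prop: recant}
If some $a\in W$ is recanting, then there is no sequential simulator.
\end{prop}
\begin{proof}
Let $a\to b$ be a removed edge into a district $D$ as in the definition. If $a\notin D$, let $a\to b'$ be a retained edge into $D$. For $R\geq1$, we construct a parameter $\theta_R$ for which the precision has order $R^2$ before the intervention, and order at least $R^4$ after it.

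Let $\alpha=\one_A$, except that $\alpha_a=R$ if $a\in D$. Let $\Delta$ be the diagonal matrix with entries $(\alpha_v)_{v\in A}$. Adapting a construction of \citet{drton}, we let $\mathcal L$ be the Laplacian of the bidirected part of $G_A$, and set
$$\Omega_{AA}=\Delta^{-1}(\mathcal L+R^{-2}I)\Delta^{-1}.$$
The errors outside $A$ are independent standard normal variables. For each $u\in A\backslash W$, pick one retained edge $u\to v$ with $v\in A$, and set $\lambda_{uv}=\alpha_u/\alpha_v$. Set $\lambda_{ab}=R$ and, if $a\notin D$, set $\lambda_{ab'}=-R$. All other coefficients are zero.

The kernel of $\mathcal L$ is spanned by the indicators of the districts $D'$ of $G_A$. Writing $\alpha_{D'}$ for the restriction of $\alpha$ to $D'$, we obtain
$$\Omega_{AA}^{-1}\preceq R^2\sum_{D'}\alpha_{D'}\alpha_{D'}^T+O(1)\Delta^2.$$
Each entry of $\Gamma\alpha_{D'}$ lies in $\{-1,0,1\}$. Indeed, terms of size $R$ occur only in entry $a$ of $\Gamma\alpha_D$, where they cancel. The entries of $\Gamma_{VA}\Delta$ are $O(R)$. Therefore
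\begin{align}
\label{eqn: before}
\tr\Sigma^{-1}=O(R^2),\qquad\det\Sigma=\det\Omega=O(1).
\end{align}
Next, let $h=\Gamma^*\alpha$. It vanishes outside $W$, equals one on $W\backslash\{a\}$, and has $h_a\geq R$. Moreover,
\begin{align}
\label{eqn: after}
\Var(h^TX^*)=\alpha^T\Omega\alpha=|A|/R^2.
\end{align}

Suppose there is a sequential simulator, and let $Y$ be its first draw. There are $n$ and $\kappa$ such that the event
$$E=\{N=n,\ |\bX|\leq\kappa,\ |Y|\leq\kappa,\ |Y_a|\geq1/\kappa\},$$
where $\bX$ holds the first $n$ rows, has positive probability under $\theta_0=(0,I)$. By (\ref{eqn: before}), the likelihood ratio of $\theta_R$ to $\theta_0$ on $E$ is at least $e^{-O(R^2)}$. Hence $P_{\theta_R}(E)\geq e^{-O(R^2)}$. But on $E$ we have $|h^TY|\geq R/(2\kappa)$ for large $R$. By (\ref{eqn: after}), $P_{\theta_R}(E)\leq2e^{-cR^4}$ for some $c>0$, which is a contradiction.
\end{proof}

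\subsection{Simulation by Regression}
The construction below combines the district factorisation of \citet{tian} with a sample size chosen from the data, in the spirit of \citet{stein}.

\begin{thm}
\label{thm: seq}
Let $W=V$. There is a sequential simulator if and only if no vertex is recanting. In this case, $m$ draws can be obtained from $N$ observations, where for each $\theta$ the ratio $N/m$ converges in probability to a finite constant as $m\to\infty$.
\end{thm}
\begin{proof}
\begin{itemize}
\item[($\Rightarrow$)] This is Proposition \ref{prop: recant}.
\item[($\Leftarrow$)] Fix a topological ordering. For a vertex $v$ in the district $D$, let $D_v$ be the set of earlier vertices of $D$, and let $M=D_v\cup\pa(D_v\cup\{v\})$. The residual of $\epsilon_v$ on $\epsilon_{D_v}$ has the form $\zeta=\alpha^T\epsilon$, with $\alpha$ supported on $D_v\cup\{v\}$ and $\alpha_v=1$. It is independent of all earlier errors. Building $X$ and $X^*$ from the same errors, we have $\zeta=(\Gamma\alpha)^TX=(\Gamma^*\alpha)^TX^*$. By (\ref{eqn: mask}), there is a vector $\beta$ such that
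\begin{align}
\label{eqn: reg}
X_v=\beta^TX_M+\zeta,\qquad X^*_v=\beta^T\Pi X^*_M+\zeta.
\end{align}
Here $\Pi$ is the known diagonal matrix that sets to zero the coordinates with a removed edge into $D$.

We produce the columns of $\bY$ in order. Suppose that those before $v$ are available, and put $\tilde Z=\bY_M\Pi$. Let $N_v$ be the first $n\geq m+|M|$ such that the first $n$ rows $Z$ of $\bX_M$ satisfy $Z^TZ\succeq\tilde Z^T\tilde Z$. This is finite by the law of large numbers. Choose $U$, as a measurable function of $Z$, with $m$ orthonormal columns and $U^TZ=0$. Define
$$K=\tilde Z(Z^TZ)^{-1}Z^T+\big(I-\tilde Z(Z^TZ)^{-1}\tilde Z^T\big)^{1/2}U^T.$$
The square root exists by the choice of $N_v$, and we have $KZ=\tilde Z$ and $KK^T=I$. Let $\bY_v$ be $K$ times the first $N_v$ entries of $\bX_v$.

Condition on the entire infinite columns of $\bX$ before $v$. They determine $N_v$, $K$ and the earlier columns of $\bY$, and they are independent of the column of $\zeta$. Hence the conditional distribution of $\bY_v$ is $N(\tilde Z\beta,\Var(\zeta)I)$, as (\ref{eqn: reg}) requires.

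All vertices use the same stream, and the procedure ends at the stopping time $N=\max_vN_v$. By the law of large numbers, $N_v/m$ converges in probability to the maximum of one and the eigenvalues of $\Sigma_{MM}^{-1}\Pi\Sigma^*_{MM}\Pi$.\qedhere
\end{itemize}
\end{proof}

The same criterion applies to any set of outcomes, once identifiability is given. We say that $\Sigma^*_{WW}$ \emph{has a regression formula} if its entries are polynomials in the entries of $\Sigma$ and the regression coefficients $\beta_{uv\cdot S}=\sigma_{uv\cdot S}/\sigma_{uu\cdot S}$. This holds whenever $\Sigma^*$ is simply identifiable.

\begin{thm}
\label{thm: margin}
Suppose $\Sigma^*_{WW}$ has a regression formula. Then there is a sequential simulator if and only if no vertex of $W$ is recanting.
\end{thm}
\begin{proof}
Necessity is Proposition \ref{prop: recant}. Sufficiency is proved in Appendix \ref{app: factory}.
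\end{proof}

\section{Limitations}
\label{sec: limit}
When $Q$ has $k$ vertices, a cycle and no loop, our results place the best asymptotic ratio $m/n$ between $1/k$ and $1-1/|W|$. We have not determined it in general. The next result shows that a simple graphical formula for the exact sample size should not be expected.

\begin{prop}
Suppose that $\D=\emptyset$, $F=\B$ and $W=V$. There is an $(n,1)$-simulator if and only if there are unit vectors $g_v\in\R^n$ with $\langle g_u,g_v\rangle=0$ whenever $u\leftrightarrow v\in\B$. In particular, it is NP-hard to decide whether a $(3,1)$-simulator exists.
\end{prop}
\begin{proof}
Given such vectors, put $Y_v=\langle g_v,\bX_v\rangle$. Then $Y$ is Gaussian with $\Cov(Y_u,Y_v)=\omega_{uv}\langle g_u,g_v\rangle=\omega^*_{uv}$. Conversely, apply Lemma \ref{lem: tangent} with $\Omega=I$ and $h=\one_V$. Deciding whether a graph has such an orthogonal representation in $\R^3$ is NP-hard \citep{peeters}.
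\end{proof}

Our sequential results concern directed edges only, and Theorem \ref{thm: margin} assumes a regression formula. Also, unlike the results of Section \ref{sec: fixed}, Proposition \ref{prop: recant} uses the whole parameter space. If $\Sigma$ is known to lie in a compact set on which the target is a continuous function of $\Sigma$, then Proposition \ref{prop: factory} gives a sequential simulator for that set. Finally, our negative results concern exact simulation, and do not rule out good approximations.

\section{Usage of Exact Simulation}
\label{sec: usage}
\subsection{Removing a Single Directed Edge}
An edge is a \emph{bridge} if its endpoints are disconnected once it is deleted. The \emph{Markov blanket} of $b$ consists of its district and the parents of that district, other than $b$ itself.

\begin{cor}
Let $F=\{a\to b\}$.
\begin{enumerate}
\item[(i)] $X^*$ can be simulated from a data set of fixed size if and only if $a\to b$ is a bridge. The largest number of draws from $n$ observations is then exactly $n-1$.
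\item[(ii)] $X^*$ can be simulated sequentially if and only if $a$ is not in the Markov blanket of $b$ in $G^*$.
\item[(iii)] If $\Sigma^*$ is simply identifiable, then $X^*_{V\backslash\{a\}}$ can always be simulated sequentially.
\end{enumerate}
\end{cor}
\begin{proof}
If the edge is not a bridge, it gives a loop in $Q$. Otherwise, the only arc of $Q$ goes from the block of $a$ to that of $b$, and Theorem \ref{thm: rate} applies with $z=1$. By Corollary \ref{cor: paths}(iii), every simulator has $|\bY_b|^2\leq\min_\lambda|\bX_b-\lambda\bX_a|^2$. Taking expectations at $\theta=(0,I)$ gives $m\leq n-1$. Parts (ii) and (iii) follow from Theorems \ref{thm: seq} and \ref{thm: margin}, since only $a$ can be recanting.
\end{proof}

\begin{ex}
\citet{yao} illustrate simulation with the Multicenter AIDS Cohort Study. Their graph has edges $1\to2\to3$ and $1\to4\to2\to5\to3$, and all bidirected edges on $\{1,2,3\}$. They remove the edge $1\to4$, from baseline CD4 count to the first dose of treatment. Even for the single outcome $W=\{3\}$, the vertices $1$ and $4$ lie in one block. Hence no cohort of fixed size gives an exact draw of the final CD4 count. However, the district of $4$ is $\{4\}$, so Theorem \ref{thm: seq} simulates the whole vector if recruitment may continue until the procedure stops.
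\end{ex}

\subsection{Testing Constraints}
\begin{ex}
The Verma graph has edges $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$. \citet{yao} show that after removing $3\to4$, its constraint takes the form
$$\sigma^*_{14}=\sigma_{14}-\sigma_{13}\beta_{34\cdot12}=0.$$
The vertex $3$ is not recanting. Use Theorem \ref{thm: seq} to produce $m\geq2$ draws, and let $r=\langle\bY_1,\bY_4\rangle/(|\bY_1||\bY_4|)$. Under the model these two columns are independent, so
$$\frac{r\sqrt{m-1}}{\sqrt{1-r^2}}\sim t_{m-1}$$
exactly, at every parameter value. In this graph, the set $M$ in (\ref{eqn: reg}) always contains all earlier vertices. The procedure therefore returns i.i.d.\ Gaussian rows for any positive definite $\Sigma$, with $\Cov(Y_1,Y_4)=\sigma_{14}-\sigma_{13}\beta_{34\cdot12}$. The two-sided $t$-test thus has exact level, and is consistent against every centred Gaussian distribution that violates the constraint.
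\end{ex}

\section{Conclusion}
In this paper, we have shown that identifying an edge intervention and simulating it are different problems. A data set of fixed size suffices exactly when the block graph has no loop, and can be converted with bounded loss exactly when the block graph is acyclic. In both cases, regression residuals do the job. A sample size that depends on the data allows many more removals of directed edges, including all of those in graphs without bidirected edges. For the joint distribution, the only remaining obstruction is a recanting district.

\appendix
\section{Sufficiency in Theorem \ref{thm: margin}}
\label{app: factory}
For a positive definite matrix $\Sigma$, let $H(\Sigma)=\tr\Sigma^{-1}+\log\det\Sigma$. Since $1/t+\log t\geq\max\{1,\,1/(2t),\,\log t\}$ for $t>0$, we have
\begin{align}
\label{eqn: H}
H(\Sigma)\geq1,\qquad\tr\Sigma^{-1}\leq2H(\Sigma),\qquad\log\|\Sigma\|\leq H(\Sigma),
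\end{align}
where $\|\cdot\|$ is the operator norm. The next proof adapts the geometric decomposition of \citet{keane}, and uses a mixture likelihood ratio as in \citet{robbins}.

\begin{prop}
\label{prop: factory}
Let $\M$ be a set of positive definite $d\times d$ matrices. Let $f$ be a continuous map from $\M$ to positive definite matrices of a fixed size, with $H(f(\Sigma))=O(H(\Sigma))$ on $\M$. Then a single sequential procedure turns i.i.d.\ $N(0,\Sigma)$ observations into a draw from $N(0,f(\Sigma))$ for every $\Sigma\in\M$.
\end{prop}
\begin{proof}
Call a family of probability densities $r_\Sigma(y)$ \emph{admissible} if it is jointly continuous in $(\Sigma,y)$, and is bounded below by a fixed positive multiple of the $N(0,f(\Sigma))$ density. We claim that for any admissible $r$, there is a sequential procedure whose output has a jointly continuous density $\psi_\Sigma\leq3r_\Sigma$.

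Given the claim, $r'=(4r-\psi)/3\geq r/3$ is again admissible, and $r=\frac14\psi+\frac34r'$. Iterating, we write the target density as $\sum_{k\geq0}\frac14(\frac34)^k\psi^{(k)}_\Sigma$. We sample from this mixture by drawing $k$ and running the $k$th procedure.

To prove the claim, choose continuous, compactly supported densities $\phi_1,\phi_2,\dots$ such that every positive continuous density $r$ satisfies $\phi_j<2r$ for some $j$. For example, for each integer radius, take a countable uniformly dense set of the continuous densities supported in that ball. Call $j$ \emph{bad} for $\Sigma$ if $\phi_j\leq2r_\Sigma$ fails at some point.

Let $p_{\Sigma,n}$ be the likelihood of the first $n$ rows. Let $\bar p_n=\sum_{i\geq1}2^{-i}p_{\Sigma_i,n}$, where the $\Sigma_i$ are dense among the positive definite matrices. Stop at the first $n$ for which some $j\leq n$ satisfies
\begin{align}
\label{eqn: stop}
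\frac{p_{\Sigma,n}}{\bar p_n}\,\phi_j\leq\frac{r_\Sigma}{n}\quad\text{for every $\Sigma\in\M$ for which $j$ is bad},
\end{align}
and draw from $\phi_j$ for the least such $j$. Condition (\ref{eqn: stop}) defines a closed set of data, so this rule is measurable.

\emph{The procedure stops.} Let $\Sigma_0$ be the true value, and choose $j$ with $\phi_j<2r_{\Sigma_0}$. By continuity, $j$ is not bad in some neighbourhood of $\Sigma_0$. If $S_n$ is the sample second moment matrix, then
$$\frac1n\log\frac{p_{\Sigma,n}}{p_{\Sigma_0,n}}=-\mathrm{KL}(\Sigma)-\frac12\tr\big((\Sigma^{-1}-\Sigma_0^{-1})(S_n-\Sigma_0)\big),$$
where $\mathrm{KL}(\Sigma)=\frac12\big(H(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})-d\big)$. By (\ref{eqn: H}), $H(\Sigma)=O(1+\mathrm{KL}(\Sigma))$. Outside the neighbourhood, $\mathrm{KL}(\Sigma)$ is bounded away from zero, and so it is at least $cH(\Sigma)$ for some $c>0$. Almost surely, the trace term is $o(1)H(\Sigma)$ uniformly in $\Sigma$, and $\liminf n^{-1}\log(\bar p_n/p_{\Sigma_0,n})\geq0$. Hence eventually $p_{\Sigma,n}/\bar p_n\leq e^{-cnH(\Sigma)/2}$ for all $\Sigma$ for which $j$ is bad. On the support of $\phi_j$, the hypothesis on $f$ gives $r_\Sigma\geq e^{-O(H(\Sigma))}$. Thus (\ref{eqn: stop}) holds for large $n$.

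\emph{The output density.} Fix $\Sigma$. The contribution of the event $\{N\geq k\}$ to $\psi_\Sigma$ is at most
$$\big(2P_\Sigma(N\geq k)+1/k\big)\,r_\Sigma.$$
The first term covers the runs in which the chosen $j$ is not bad. For the other runs, change measure to the mixture $\bar p_n$ on each of the disjoint events $\{N=n\}$ and apply (\ref{eqn: stop}). Taking $k=1$ gives $\psi_\Sigma\leq3r_\Sigma$.

The contribution of $\{N<k\}$ is a finite combination of the $\phi_j$. Its coefficients, like $P_\Sigma(N\geq k)$, are continuous in $\Sigma$ by Scheff\'e's lemma. For large $k$, the remaining contribution is arbitrarily small near any given $(\Sigma,y)$. Hence $\psi$ is jointly continuous.
\end{proof}

We now prove sufficiency in Theorem \ref{thm: margin}. The regression formula gives a continuous map $f$ on the model with $f(\Sigma)=\Sigma^*_{WW}$. Every regression coefficient is at most $\|\Sigma\|\|\Sigma^{-1}\|$ in absolute value, so (\ref{eqn: H}) gives $\log\det f(\Sigma)\leq O(H(\Sigma))$.

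For $h\in\R^W$, the vector $\alpha=T^*h$ is supported on $A$. Write $\alpha=\sum_D\alpha_D$, summing over the districts of $G_A$, so that $h=\sum_D\Gamma^*\alpha_D$. No vertex of $W$ is recanting, so (\ref{eqn: mask}) and the Cauchy--Schwarz inequality give $|h|^2\leq d\sum_D|\Gamma\alpha_D|^2$. Therefore
$$h^Tf(\Sigma)h=\sum_D\alpha_D^T\Omega\alpha_D=\sum_D(\Gamma\alpha_D)^T\Sigma(\Gamma\alpha_D)\geq\frac{|h|^2}{d\,\|\Sigma^{-1}\|}.$$
It follows that $\tr f(\Sigma)^{-1}\leq d^2\|\Sigma^{-1}\|$, and so $H(f(\Sigma))=O(H(\Sigma))$. Proposition \ref{prop: factory} gives one draw, and repeating it on fresh rows gives $m$ independent draws.\qed

\end{document}
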